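# Local Depth and Randomised Online Optimisation in Convexity Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online convex programming game of Gärtner and Missura [2014], in which an adversary picks a possibly empty convex feasible set in each round and answers an infeasible query with a cutting set. For $n$ comparators in any convexity space, we characterise the additive cost of competitive ratio $\rho$, up to a factor $O(\rho\log n)$ and a small relative change in $\rho$, by the fraction of a measure that can be kept if it is to have a point of depth $1/\rho$. When the Helly and Carathéodory numbers are finite, the worst-case deterministic ratio is the former, while randomised learners approach the latter with an additive term logarithmic in $n$. On $\mathbb Z^d$ this lowers the ratio from $2^d$ to $d+1$. For fixed $d$ and the comparators $\{0,\dots,N\}^d$ we find the exact threshold: every ratio above $\lceil d/2\rceil+1$ is achievable with additive term $N^{o(1)}$, and every ratio below it requires $N^{\Omega(1)}$. The same threshold holds for Lebesgue measure on the cube. Our bounds concern mistakes, not running time.

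## 1 Introduction

We determine how well a learner can track an adversarially changing convex set when its only feedback is a cut. In each round of the game of Gärtner and Missura [2014], the adversary fixes a convex feasible set, which may be empty, and the learner queries a point. An infeasible query is a mistake. It is answered by a convex set that contains the feasible set and avoids the query. The learner aims at a bound
$$\text{mistakes}\ \le\ \rho\cdot(\text{mistakes of the best fixed comparator})+A,$$
and we call $\rho$ the *ratio* and $A$ the *additive term*.

Gärtner and Missura query a deep point of a multiplicatively updated belief. With iterated Radon points their ratio approaches $2\mathbf{rv}$, where $\mathbf r$ is the Radon number and $\mathbf v$ the VC-dimension of the convex sets. With exact centrepoints it approaches the Helly number. This leaves open which ratios are possible at all, whether randomisation helps, and whether cuts allow sublinear regret with only logarithmic dependence on the number of comparators.

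The answers depend on a local form of depth. A randomised learner does not need one point that is deep in the whole belief. It can split the belief into parts, each with its own much deeper point, and query a random part. The size of the parts affects only the additive term. We show that this strategy is essentially optimal for every finite set of comparators in every convexity space (Corollary 1).

For fixed $d$ and the mixed-integer spaces $\mathbb Z^e\times\mathbb R^{d-e}$, $0\le e\le d$, we obtain the following sharp thresholds (Corollary 3). The last two columns give the additive term for a fixed ratio above and below the threshold.

| Learner | Comparators | Threshold ratio | Above | Below |
|---|---|---|---|---|
| deterministic | $\{0,\dots,N\}^d$ | $(d-e+1)2^e$ | $O(\log N)$ | none is finite |
| randomised | worst set of $n$ points | $d+1$ | $O(\log n)$ | $\Omega(n)$ |
| randomised | $\{0,\dots,N\}^d$ | $\lceil d/2\rceil+1$ | $N^{o(1)}$ | $\Omega(N^{1/d})$ |

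Thus randomisation removes the exponential price of integrality from the ratio, although not from the hidden constants. The last row rests on our main geometric result, a *local centrepoint theorem*: every distribution on the grid has a part of mass $N^{-o(1)}$ in which some lattice point has depth almost $1/(\lceil d/2\rceil+1)$. This is about twice what the centrepoint theorem guarantees in $\mathbb R^d$, and it is best possible.

Section 2 introduces local depth. Section 3 proves the local centrepoint theorem and constructs the extremal examples. Section 4 converts the geometry into upper and lower mistake bounds, and Section 6 combines them.

## 2 Local Depth in Convexity Spaces

**Definition 1.** A *convexity space* $(\mathcal X,\mathcal C)$ [Kay and Womble, 1971] is a set $\mathcal X$ with a family $\mathcal C$ of *convex* subsets that contains $\emptyset$ and $\mathcal X$ and is closed under intersection. The hull $\langle S\rangle$ is the smallest convex set containing $S$.

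The *Helly number* $\mathbf h$ is the least integer such that every finite family of convex sets with empty intersection has a subfamily of at most $\mathbf h$ sets with empty intersection. The *Carathéodory number* $\mathbf c$ is the least integer such that, for finite $S$, each $x\in\langle S\rangle$ lies in the hull of at most $\mathbf c$ points of $S$.

Our main example is $\mathcal X_{d,e}=\mathbb Z^e\times\mathbb R^{d-e}$, whose convex sets are the traces of convex subsets of $\mathbb R^d$. It has $\mathbf c\le d+1$ and $\mathbf h=(d-e+1)2^e$ [Doignon, 1973, Hoffman, 1979, Averkov and Weismantel, 2012]. We write $\bar C=\mathcal X\setminus C$ and $G_N=\{0,\dots,N\}^d$, where $N\ge 2$.

**Definition 2.** The *depth* of $x$ in a finitely supported probability measure $\nu$ is
$$\operatorname{dep}_\nu(x)=\min\{\nu(\bar C)\mid C\in\mathcal C,\ x\notin C\}.$$
For a finite nonempty $Y\subseteq\mathcal X$ and $\rho\ge1$, the *localisation cost* $K_Y(\rho)$ is the least $K$ with the following property. For every probability measure $P$ on $Y$ there are a probability measure $\nu\le KP$ and a point $x\in\mathcal X$ with $\operatorname{dep}_\nu(x)\ge1/\rho$.

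The condition $\nu\le KP$ says that $\nu$ is a normalised part of $P$ of mass $1/K$. Point masses show that $K_Y(\rho)\le|Y|$. The least $K$ exists by compactness, because only finitely many families of traces on $Y$ occur.

**Theorem 1.** *If $\mathbf h$ is finite, then $K_Y(\mathbf h)=1$. If $\mathbf c$ is also finite, then $K_Y(\mathbf c)\le\mathbf h$.*

*Proof.* Any $\mathbf h$ of the sets $\langle S\rangle$ with $S\subseteq Y$ and $P(S)>1-1/\mathbf h$ intersect. So all of them share a point $x$, and $\operatorname{dep}_P(x)\ge1/\mathbf h$.

For the second claim, start with $R=P$. While $x\in\langle\operatorname{supp}R\rangle$, choose at most $\mathbf c$ points of $\operatorname{supp}R$ whose hull contains $x$, and subtract from each the smallest of their weights. The support shrinks, so this stops. At the end $x\notin\langle\operatorname{supp}R\rangle$, so the points outside $\operatorname{supp}R$ have $P$-mass at least $1/\mathbf h$. Hence $P-R$ has mass at least $1/\mathbf h$. A convex set avoiding $x$ omits a point of every chosen set, so it omits at least a $1/\mathbf c$ fraction of $P-R$. Let $\nu$ be $P-R$ normalised. ∎

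The obstruction to local depth is the following.

**Definition 3.** Nonempty convex sets $Y_1,\dots,Y_n$, with a distribution $P$ on their indices, are *$(\rho,\kappa)$-hidden* if for each $x\in\mathcal X$ there is a finitely supported distribution $\mathcal D_x$ on convex sets avoiding $x$ such that
$$P\Big\{i\ \Big|\ \Pr_{C\sim\mathcal D_x}[Y_i\not\subseteq C]>1/\rho\Big\}\le\kappa .$$
We say that $x$ *exposes* the indices in this set.

**Lemma 1.** *If $1\le K<K_Y(\rho)$, then the sets $\langle\{y\}\rangle$, $y\in Y$, are $(\rho,1/K)$-hidden for some $P$.*

*Proof.* Take a $P$ for which $K$ fails in Definition 2. For each $x$,
$$\max_{\nu\le KP}\ \min_{C\not\ni x}\nu(\bar C)<1/\rho .$$
By the minimax theorem, some $\mathcal D_x$ satisfies $\mathbb E_{C\sim\mathcal D_x}\nu(\bar C)<1/\rho$ for all $\nu\le KP$. If the exposed points had mass at least $1/K$, conditioning $P$ on them would contradict this. ∎

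## 3 Nested Radon Partitions

Throughout this section, $\mathcal X=\mathcal X_{d,e}$ and $k=\lceil d/2\rceil$.

**Theorem 2 (local centrepoints).** *For all $\rho>k+1$ and $\alpha>0$ there is a constant $B=B(d,\rho,\alpha)$ such that $K_{G_N}(\rho)\le BN^\alpha$ for all $N$. The deep point can be taken in $\mathbb Z^d$.*

The idea is to take $k+1$ small clusters in $\mathbb R^{2k}$ and two points from each. Usually the Radon partition of these $2k+2$ points splits every pair. We set one side aside and repeat the construction in much smaller clusters around the other side. A halfspace through the final centre then captures one of the $k+1$ set-aside clusters at all levels but one.

We first carry this out for measures that do not concentrate near hyperplanes. A *slab of width $\delta$* is the closed region between two parallel hyperplanes at distance $\delta$.

**Lemma 2.** *Let $D=2k$, $A\ge1$ and $\sigma\in(0,1]$, and let $L\ge2$ be an integer. There are $\delta_0\in(0,1]$ and $K$, depending only on these parameters, with the following property.*

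*Let $P$ be a probability measure on a Borel set $Z\subseteq[-1,1]^D$ that gives mass at most $A\delta^\sigma$ to every slab of width $\delta\ge\delta_0$. Then there are a probability measure $\nu\le KP$ and $k+1$ points of $Z$ whose barycentre $x$ satisfies*
$$\nu\{z\mid\langle w,z-x\rangle>0\}\ \ge\ \frac{L-1}{L(k+1)}\qquad\text{for all }w\ne0 .$$

*Proof.* **Constants.** Put $\varphi=2^{-(k+1)L}/L$. We choose powers of two $1\ge\delta_1>\dots>\delta_{L+1}$. A *cube of level $s$* is a half-open cell of the grid of side $\delta_s$. It is *light* if its mass is less than
$$\omega_s=\frac{\varphi\,(\delta_s/3)^D}{8(k+1)} .$$
At most $(3/\delta_s)^D$ cubes of level $s$ meet $[-1,1]^D$. So a $P$-random point lies in a light one with probability at most $\varphi/(8(k+1))$.

Choose $\delta_1$ with $(k+1)A(2\sqrt D\delta_1)^\sigma\le\varphi/4$. Given $\delta_s$, choose $\beta_s>0$ with
$$\omega_s^{-(k+1)}D(D+2)A(2\beta_s)^\sigma\le\varphi/4 .$$
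Call points $a_0,\dots,a_k,b_0,\dots,b_k\in[-1,1]^D$ an *$s$-crossing* if:

- any $D+1$ of them span a simplex whose edge determinant has absolute value at least $\beta_s^D$;
- $\sum c_ia_i=\sum c_i'b_i$ for some positive $c_i,c_i'$ with $\sum c_i=\sum c_i'=1$.

With $\tau=1/(2k+2)$, the barycentre $\bar a$ of the $a_i$ can be written as
$$\bar a=\sum_i\Big(\frac1{k+1}-\tau c_i\Big)a_i+\sum_i\tau c_i'b_i .$$
All coefficients are positive, so $\bar a$ is interior to the hull of the crossing. The $s$-crossings form a compact set, since the determinant condition prevents any $c_i$ or $c_i'$ from vanishing in a limit. Hence there is $\varrho_s>0$ such that every $s$-crossing and every unit vector $w$ satisfy
$$\max_{p\in\{a_0,\dots,a_k,b_0,\dots,b_k\}}\langle w,p-\bar a\rangle\ge\varrho_s. \tag{1}$$
Choose $\delta_{s+1}<\delta_s$ with $2\sqrt D\delta_{s+1}<\varrho_s$. Finally, let $\delta_0$ be the minimum of all $\delta_s$ and $\beta_s$. None of these choices depends on $P$.

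**One step.** Fix $s\le L$ and consider the following *reference experiment*. Independently for $i=0,\dots,k$, draw a level-$s$ cube $Q_i$ with probability $P(Q_i)$, and then draw $u_i,v_i$ independently from $P(\cdot\mid Q_i)$. Each single point has law $P$. The outcome is *bad* if one of the following happens.

1. Some $Q_i$, or the level-$(s+1)$ cube of some $u_i$ or $v_i$, is light. This has probability at most $3\varphi/8$.

2. For some $i$, the affine hull of the $D$ points $u_j,v_j$ with $j\ne i$ meets $Q_i$. That hull lies in a hyperplane independent of $u_i$, and $u_i$ must be within $\sqrt D\delta_s$ of it. So this has probability at most $\varphi/4$.

3. No $Q_i$ is light, but some $D+1$ of the points have determinant below $\beta_s^D$ in absolute value. Away from light cubes, the law of the points is at most $\omega_s^{-(k+1)}P^{\otimes(D+2)}$. A small determinant forces one of the $D+1$ points to lie within $\beta_s$ of the affine hull of its predecessors. So this has probability at most $\varphi/4$.

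Thus the outcome is bad with probability at most $\varphi$.

For a good outcome the $D+2$ points have an affine dependence $\sum_i(\lambda_iu_i+\lambda_i'v_i)=0$ with no zero coefficient. Let $\ell$ be a nonzero affine function vanishing on all pairs except the $i$-th. Then $\lambda_i\ell(u_i)+\lambda_i'\ell(v_i)=0$. The function $\ell$ has constant sign on $Q_i$, so $\lambda_i$ and $\lambda_i'$ have opposite signs. In each pair, call the point with positive coefficient $a_i$ and the other one $b_i$. This labelling is an $s$-crossing.

**Iteration.** Draw level-one cubes $Q_{1,0},\dots,Q_{1,k}$ as above. For $s=1,\dots,L$, draw a pair of points from each $Q_{s,i}$, and stop if the outcome is bad. Otherwise let $Q_{s+1,i}$ and $H_{s,i}$ be the level-$(s+1)$ cubes of $a_i$ and $b_i$. Both lie in $Q_{s,i}$.

We claim that the probability of reaching level $s$ with given cubes is at most $2^{(k+1)(s-1)}$ times their probability in the reference experiment. Indeed, the next cubes come from one of the $2^{k+1}$ ways of choosing a point from each pair. In the reference experiment, each fixed way gives independent points of law $P$. The claim follows by induction.

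The process therefore stops early with probability at most $\sum_{s=1}^L2^{(k+1)(s-1)}\varphi<1$. Fix a run that completes all $L$ steps.

**Depth.** Choose a point of $Z$ in each $Q_{L+1,i}$, and let $x$ be their barycentre. Let $\nu$ be the average of the $L(k+1)$ measures $P(\cdot\mid H_{s,i})$. No $H_{s,i}$ is light, so $\nu\le P/\omega_{L+1}$.

Fix a unit vector $w$, and let $U=\{z\mid\langle w,z-x\rangle>0\}$. At level $s$, the point $x$ is within $\sqrt D\delta_{s+1}$ of $\bar a$. By (1) and the choice of $\delta_{s+1}$, one of the cubes $Q_{s+1,i}$ or $H_{s,i}$ lies entirely in $U$.

If at some level no $H_{s,i}$ lies in $U$, then some $Q_{s+1,i}$ does, and so does $H_{s',i}$ for every $s'>s$. Hence at least $L-1$ levels contribute a cube $H_{s,i}\subseteq U$. ∎

An arbitrary measure on the grid has a large part to which this lemma applies after an affine change of coordinates.

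*Proof of Theorem 2.* Put $\sigma=\min\{1,\alpha/d\}$ and $A=2(2d)^d$. Choose $L$ with $(L-1)/(L(k+1))\ge1/\rho$, and take $\delta_0$ and $K$ from Lemma 2.

Let $P$ be a probability measure on $G_N$. At the cost of a factor $(k+1)^d$, condition it on one residue class modulo $k+1$. The barycentre of any $k+1$ points of its support is then a lattice point.

The *lattice volume* of a simplex with integer vertices is the absolute value of its edge determinant, taken in a basis of the lattice of integer vectors parallel to it. A single point has lattice volume one. For a nonempty $S\subseteq\operatorname{supp}P$ of affine dimension $f$, let $v(S)$ be the largest lattice volume of an $f$-simplex with vertices in $S$.

A lattice volume is the greatest common divisor of the maximal minors of the edge matrix, so $1\le v(S)\le(dN)^d$. Adding a vertex outside the affine hull of a simplex multiplies its lattice volume by a positive integer. Hence $S'\subseteq S$ implies $v(S')\le v(S)$.

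Put $\operatorname{size}(S)=\delta_0^{-f}v(S)$, and choose $S$ to maximise $P(S)/\operatorname{size}(S)^\sigma$. Comparison with the whole support gives
$$P(S)\ge(dN/\delta_0)^{-d\sigma}. \tag{2}$$
If $S$ is a single point, take $x$ to be that point and $\nu$ its point mass.

Otherwise, use a largest simplex of $S$ as an affine coordinate frame. By maximality of the simplex, $S\subseteq[-1,1]^f$ in these coordinates. Let $S'\ne\emptyset$ be the part of $S$ in a slab of width $\delta\ge\delta_0$.

- If $S'$ has dimension $f$, Hadamard's inequality gives $v(S')\le(2d)^d\delta\,v(S)$.
- If it has smaller dimension, then $\operatorname{size}(S')\le\delta_0\operatorname{size}(S)$.

In both cases, the choice of $S$ gives $P(S'\mid S)\le(2d)^d\delta^\sigma$.

Now append $2k-f$ independent coordinates, each uniform in $[-1,1]$. The resulting measure satisfies the hypothesis of Lemma 2. To see this, take a slab of width $\delta\in[\delta_0,1]$ and consider its unit normal. If the first $f$ coordinates of the normal have norm at least $1/\sqrt2$, condition on the appended coordinates and use the bound just proved. Otherwise some appended coordinate of the normal has absolute value at least $1/(2\sqrt k)$, and the slab has mass at most $\sqrt k\,\delta$.

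Apply Lemma 2 with $Z=S\times[-1,1]^{2k-f}$, and project back to the affine hull of $S$. We obtain a lattice point $x$ and a measure $\nu\le KP(\cdot\mid S)$ such that every open halfspace of that hull with $x$ on its boundary has $\nu$-mass at least $1/\rho$. A convex set avoiding $x$ is disjoint from one of these halfspaces. Thus $\operatorname{dep}_\nu(x)\ge1/\rho$, and (2) gives the required bound on $\nu$. ∎

The next theorem shows that the constants $k+1$ and $d+1$ are optimal in their respective settings.

**Theorem 3.** *Let $n\ge1$, and use the uniform distribution on $t\in\{1,\dots,n\}$.*

*(a) Put $\Gamma(t)=(t,t^2,\dots,t^d)$ and $\delta=\frac12(2n+4)^{-d}$. The sets $Y_t=(\Gamma(t)+[0,\delta]^d)\cap\mathcal X$ are $(k+1,\,2k/n)$-hidden.*

*(b) There are $n$ points of $\mathbb Z^d$ whose singletons are $(d+1,\,d/n)$-hidden.*

*Proof.* All cuts below are to be intersected with $\mathcal X$.

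(a) If $x$ lies outside $\operatorname{conv}\{\Gamma(1),\dots,\Gamma(n)\}+[0,\delta]^d$, use this set as the only cut. Otherwise $x=\sum_t\lambda_t\Gamma(t)+z$ for a probability vector $\lambda$ and some $z\in[0,\delta]^d$.

By Gaussian quadrature [Szegő, 1975], some probability measure on nodes $\tau_1\le\dots\le\tau_k$ in $[1,n]$ has the same moments as $\lambda$ up to order $2k-1$. Note that $2k-1\le d$.

Let $I_i$ be the smallest closed interval with endpoints in $\mathbb Z+\frac12$ that contains $[\tau_i-\frac12,\tau_i+\frac12]$. It contains at most two integers. Put $E=\bigcup_iI_i$, $\tau_0=-\infty$, $\tau_{k+1}=\infty$, and
$$U_j=E\cup(\tau_j,\tau_{j+1}),\qquad j=0,\dots,k .$$
Each $U_j$ consists of at most $k-1$ bounded intervals and, for $j\in\{0,k\}$, one ray. So it has at most $2k-1$ boundary points. They lie in $[\frac12,n+\frac12]$, at distance at least $\frac12$ from all nodes and all integers.

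Let $f_j(t)=\pm\prod(t-\xi)$, with the product over these boundary points $\xi$ and the sign chosen to make $f_j$ positive inside $U_j$. Then $f_j\ge2^{-d}$ at every node, and $f_j\le-2^{-d}$ at every integer outside $U_j$.

Let $\ell_j$ be the affine function with $\ell_j\circ\Gamma=f_j$. The absolute values of its coefficients sum to at most $(n+2)^d$, so a shift in $[0,\delta]^d$ changes it by at most $2^{-d-1}$. The quadrature identity gives $\ell_j(x)>0$, whereas $\ell_j<0$ on $Y_t$ for $t\notin U_j$.

Let $\mathcal D_x$ choose $\{\ell_j\le0\}$ for a uniformly random $j$. An integer outside $E$ belongs to only one $U_j$, so at most $2k$ indices are exposed.

(b) We use the rapidly growing points of Bukh et al. [2010]. Put $B_0=1$, $B_j=(2dB_{j-1}^n)^2$ and $y_t=(B_1^t,\dots,B_d^t)$. If some coordinate of $x$ is below one, use the hull of all the points as the only cut.

Otherwise call $t$ *exceptional* if $B_j^{-1/2}<y_{t,j}/x_j<B_j^{1/2}$ for some $j$. At most $d$ indices are exceptional. The *type* of any other $t$ is the largest $j$ with $y_{t,j}/x_j\ge B_j^{1/2}$, or zero if there is none. Define
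$$C_0=\Big\{z\ \Big|\ \sum_i\frac{z_i}{x_i}\ge2d\Big\},\qquad C_j=\Big\{z\ \Big|\ \frac{z_j}{x_j}-\frac1{2d}\sum_{i>j}\frac{z_i}{x_i}\le\frac12\Big\}\quad(1\le j\le d).$$
All these sets avoid $x$. The set $C_0$ contains every point of positive type. For $j\ge1$, the set $C_j$ contains the points of type below $j$, because $B_j^{-1/2}\le\frac12$. It contains those of type $i>j$, because $B_i^{1/2}/(2d)\ge B_j^n\ge y_{t,j}/x_j$. Let $\mathcal D_x$ choose $C_j$ for a uniformly random $j\in\{0,\dots,d\}$. ∎

## 4 Randomising the Queries

**We now specify the game.** In round $t$ the adversary, knowing the past, fixes $C_t^*\in\mathcal C$. The learner then draws $x_t\in\mathcal X$. If $x_t\notin C_t^*$, the adversary sees $x_t$ and returns a convex $C_t\supseteq C_t^*$ with $x_t\notin C_t$. Otherwise the learner is told only that its query was feasible.

Let $m_T$ be the number of infeasible queries up to time $T$, and put $M_T(y)=|\{t\le T\mid y\notin C_t^*\}|$. For a probability measure $\mu$, the benchmark of Gärtner and Missura is
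$$M_T^\epsilon=\inf_{C\in\mathcal C:\ \mu(C)\ge\epsilon}\ \sup_{y\in C}M_T(y).$$
If $\mu$ is uniform on a set $Y$ of $n$ points and $\epsilon=1/n$, this equals $M_T^Y=\min_{y\in Y}M_T(y)$.

**Definition 4.** $A_Y(\rho)$ is the infimum of all $A$ for which some randomised learner guarantees $\mathbb E\,m_T\le\rho\,\mathbb E M_T^Y+A$ for every $T$ and every adversary.

**The local depth algorithm** takes a probability measure $\mu$ with finite support $Y$ and parameters $\rho\ge1$ and $\eta\in(0,1]$. Put $K=K_Y(\rho)$ and $\theta=\eta^2/((1+\eta)K)$. The algorithm keeps weights $w$, initially $\mu$. In each round, with $P$ the normalised weights, it does the following.

1. Set $R=P$. While $R(Y)>\eta/(1+\eta)$, apply Definition 2 to $R/R(Y)$ to obtain a pair $(\nu_a,z_a)$ with $\operatorname{dep}_{\nu_a}(z_a)\ge1/\rho$. Subtract from $R$ the largest multiple $\lambda_a\nu_a$ that leaves it nonnegative.

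2. Draw $a$ with probability $\pi_a=\lambda_a/\sum_b\lambda_b$, and query $z_a$.

3. After a mistake, put $u_t(y)=\theta\,\mathbf 1[y\notin C_t]\,\nu_a(y)/P(y)$. Otherwise put $u_t=0$. Divide each $w(y)$ by $1+u_t(y)$.

Step 1 terminates because the support of $R$ shrinks. By construction,
$$\nu_a\le\frac{(1+\eta)K}{\eta}P,\qquad\sum_a\pi_a\nu_a\le(1+\eta)P. \tag{3}$$

**Theorem 4.** *Against any adversary and for any $l>0$, with probability at least $1-e^{-l}$ the algorithm satisfies, simultaneously for all $T$ and $\epsilon\in(0,1]$,*
$$m_T\le(1+\eta)^2\rho\left(M_T^\epsilon+\frac{K_Y(\rho)}{\eta^2}\Big(2\ln\frac1\epsilon+l\Big)\right).$$

*Proof.* Let $W_t$ be the total weight after round $t$. The first inequality in (3) gives $u_t\le\eta$. So on a mistake,
$$\frac{W_t}{W_{t-1}}=1-\sum_yP(y)\frac{u_t(y)}{1+u_t(y)}\le1-\frac{\theta\,\nu_a(\bar C_t)}{1+\eta}\le1-\frac{\theta}{(1+\eta)\rho}.$$
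Therefore
$$m_T\le\frac{(1+\eta)\rho}{\theta}\ln\frac1{W_T}. \tag{4}$$

A point outside $C_t$ is also outside $C_t^*$. By the second inequality in (3), conditionally on the past and on $C_t^*$,
$$\mathbb E\,u_t(y)\le\theta(1+\eta)\,\mathbf 1[y\notin C_t^*].$$
It follows that
$$Z_T(y)=e^{-\theta(1+\eta)M_T(y)}\prod_{t\le T}(1+u_t(y))$$
is a positive supermartingale starting at one. By the maximal inequality, with probability at least $1-e^{-l}$ we have $\sum_y\mu(y)Z_T(y)\le e^l$ for all $T$.

On this event, let $C$ be convex with $\mu(C)\ge\epsilon$, and put $M=\sup_{y\in C}M_T(y)$. The Cauchy–Schwarz inequality gives
$$W_T\ge e^{-\theta(1+\eta)M}\sum_{y\in C\cap Y}\frac{\mu(y)}{Z_T(y)}\ge e^{-\theta(1+\eta)M}\epsilon^2e^{-l}.$$
Substitute this into (4). ∎

Hidden families give the converse, even with feasible sets drawn before the game starts.

**Theorem 5.** *Let $Y_1,\dots,Y_n$ be $(\rho,\kappa)$-hidden, with $\rho>1$ and $\kappa>0$. There is a randomised adversary, with a secret index $i$, against which every learner has*
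$$\mathbb E\,m_T\ge T(1-\kappa T),\qquad\mathbb E\sup_{y\in Y_i}M_T(y)\le T/\rho .$$
*Consequently, any guarantee $\mathbb E\,m_T\le\rho'\,\mathbb E\sup_{y\in Y_i}M_T(y)+A$ for all $T$, with $0\le\rho'<\rho$, requires*
$$A\ge\frac{(1-\rho'/\rho)^2}{4\kappa}-\frac12 .$$

*Proof.* Draw $i$ from $P$. Independently in each round, let $C_t^*=\emptyset$ with probability $1/\rho$, and $C_t^*=Y_i$ otherwise. This gives the bound on the comparator.

Suppose the query $x$ does not expose $i$. Then a cut from $\mathcal D_x$ contains $Y_i$ with probability at least $1-1/\rho>0$. In particular $x\notin Y_i$, so the query is a mistake. We can write
$$\mathcal D_x=(1-1/\rho)\,\mathcal D_x(\cdot\mid Y_i\subseteq C)+(1/\rho)\,\mathcal D'$$
for a probability distribution $\mathcal D'$ on convex sets avoiding $x$. The adversary draws the cut from the first component if $C_t^*=Y_i$, and from $\mathcal D'$ otherwise. Both replies are legal, and the learner sees a cut of law $\mathcal D_x$. Exposing queries are answered in any legal way.

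Compare this with a run in which every query $x$ is declared infeasible and receives a fresh cut from $\mathcal D_x$. That run is independent of $i$, so one of its first $T$ queries exposes $i$ with probability at most $\kappa T$. The two runs have the same law up to the first exposing query. Hence $m_T=T$ with probability at least $1-\kappa T$.

Finally, with $g=1-\rho'/\rho$, the guarantee implies $A\ge T(g-\kappa T)$. Take $T=\lfloor g/(2\kappa)\rfloor$. ∎

## 5 Related Work

The game and the use of depth under multiplicative updates are due to Gärtner and Missura [2014]. Their updates follow the weighted majority method of Littlestone and Warmuth [1994]. The deterministic Helly bound is their argument applied to exact centrepoints, and we do not claim it as new.

Centrepoint methods for a fixed mixed-integer problem were developed by Basu and Oertel [2017], and their information complexity by Basu et al. [2023]. Hanneke et al. [2021] relate online learning with proper predictors to a Helly-type parameter. Paes Leme et al. [2022] use density updates for contextual search with corrupted answers. Work on evolving constraints, such as Sarkar and Chakrabartty [2026], observes the constraints and assumes a point feasible in all rounds. We know of no earlier determination of the randomised ratio for the present game.

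Our importance weights and the supermartingale analysis adapt standard bandit techniques [Auer et al., 2002, Neu, 2015]. When all subsets of an $n$-point space are convex, we have $\mathbf c=1$ and $\mathbf h=n$, and Theorem 4 becomes a small-loss bandit bound of the kind studied by Lykouris et al. [2018]. In feedback graphs [Mannor and Shamir, 2011], a query reveals the losses of neighbouring actions. A cut reveals only one-sided information, and the adversary selects it after seeing the query.

Several geometric ingredients are classical. Peeling simplices around a deep point, as in Theorem 1, is a standard route to Tverberg-type partitions in the tradition of Birch [1959]. Theorem 3(b) adapts the construction and the classification by types of Bukh et al. [2010]. The polynomials in Theorem 3(a) are modelled on the Chebyshev–Markov–Stieltjes inequalities [Szegő, 1975]. Maximising mass divided by a small power of size is a version of the two-ends reduction of Wolff [1995].

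The nested construction of Lemma 2 differs from the iterated Radon points of Clarkson et al. [1996]: it refines the clusters on one side of a Radon partition and never replaces points by their Radon point. Algorithms for global centrepoints [Har-Peled and Jones, 2019, Dutta and Pisula, 2026] address running time, which we do not study.

## 6 Conclusion

We have reduced the online game to a question about local depth and answered that question in mixed-integer spaces. Combining the theorems gives the results announced in the introduction.

**Corollary 1.** *For every set $Y$ of $n$ points in any convexity space, every $\rho\ge1$ and every $\eta\in(0,1)$,*
$$A_Y\big((1+\eta)^2\rho\big)\le\frac{4\rho}{\eta^2}K_Y(\rho)(2\ln n+1),\qquad A_Y(\rho)\ge\frac{\eta^2}4K_Y\Big(\frac\rho{1-\eta}\Big)-\frac12 .$$

*Proof.* For the upper bound, integrate the tail in Theorem 4 with $\mu$ uniform. The lower bound is trivial if the localisation cost is one. Otherwise use Lemma 1 and Theorem 5, with $K$ tending to the localisation cost. ∎

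**Corollary 2.** *Consider a convexity space with finite $\mathbf c$ and finite $\mathbf h\ge2$, and let $\eta\in(0,1)$.*

*(a) For every set of $n\ge2$ comparators, a randomised learner achieves ratio $(1+\eta)^2\mathbf c$ with additive term $O(\mathbf{ch}\,\eta^{-2}\log n)$. A deterministic learner achieves ratio $(1+\eta)\mathbf h$ with additive term $O(\mathbf h\,\eta^{-1}\log n)$.*

*(b) For some set of $\mathbf h$ comparators, no deterministic learner achieves a ratio below $\mathbf h$ with a finite additive term. For the same set, every randomised learner, whatever its ratio, has additive term at least $\mathbf h/4-1/2$.*

*Proof.* (a) The randomised bound is Theorem 1 combined with Corollary 1. The deterministic learner queries a point of depth at least $1/\mathbf h$ and divides the weights outside each cut by $1+\eta$. Then
$$\frac1n e^{-\eta M_T^Y}\le W_T\le e^{-\eta m_T/((1+\eta)\mathbf h)} .$$

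(b) Take convex sets $F_1,\dots,F_{\mathbf h}$ with empty intersection and points $y_i\in\bigcap_{j\ne i}F_j$. Against a deterministic learner, use as feasible set and cut an $F_j$ that avoids its next query. Then $m_T=T$ and $M_T^Y\le T/\mathbf h$. The same cuts show that the hulls of the $y_i$ are $(\rho,1/\mathbf h)$-hidden for every $\rho$. Let $\rho\to\infty$ in Theorem 5. ∎

**Corollary 3.** *Fix $d\ge1$ and $0\le e\le d$. The three thresholds in the table of Section 1 hold in $\mathcal X_{d,e}$.*

*For Lebesgue measure on $[0,1]^d\subseteq\mathbb R^d$ and the benchmark $M_T^\epsilon$, every fixed ratio above $\lceil d/2\rceil+1$ is achievable by a randomised learner with additive term $\epsilon^{-o(1)}$. Every fixed smaller ratio requires additive term $\Omega(\epsilon^{-1/(2d^2)})$ as $\epsilon\to0$.*

*Proof.* The first row is Corollary 2, once we place its extremal configuration in the grid. Take the points of $\{0,1\}^e\times V$, where $V$ consists of the origin and the unit vectors of $\mathbb R^{d-e}$. Let $F_j$ be the hull of all these points except the $j$-th. A common point of the $F_j$ in $\mathcal X_{d,e}$ would lie over one vertex of $\{0,1\}^e$ and in every facet of the simplex there, which is impossible.

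The second row follows from Corollary 2(a) and Theorems 3(b) and 5. The upper bound in the third row follows from Theorem 2 and Corollary 1. The lower bound follows from Theorems 3(a) and 5 with $n=\lfloor N^{1/d}\rfloor$.

For Lebesgue measure, the volume of a convex body is at most its inradius times its surface area. So a convex subset of the cube with volume at least $\epsilon$ contains an open ball of radius $\epsilon/(2d)$. It therefore contains a point of $G_N/N$ for $N=\lceil2d^{3/2}/\epsilon\rceil$, and the grid upper bound applies. For the lower bound, scale the sets of Theorem 3(a) by $1/(2n^d)$. They then lie in the cube and have volume $\Omega(n^{-2d^2})$. ∎

Theorems 3(a) and 5 also give expected regret at least $3T/8$ on $G_N$ for every $T\le\lfloor N^{1/d}\rfloor/(16\lceil d/2\rceil)$. Hence no regret bound of the form $T^{1-\gamma}\operatorname{polylog}N$ with $\gamma>0$ is possible, even on the line.

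Our randomised lower bounds use rounds with an empty feasible set, which the model allows. On $\mathbb Z^d$ with $d$ even, the grid threshold does not depend on this. Run the construction of Theorem 3(a) in dimension $d-1$, which has the same $k$, inside the layer $z_d=0$. In each round, draw a fresh uniform grid point $p$ with $p_d=1$, use $\{p\}$ in place of $\emptyset$, and add $p$ to the cut. Answer queries outside the first layer with that whole layer together with $p$. These cuts are convex in $\mathbb Z^d$. The proof of Theorem 5 goes through with $\kappa$ increased by $1/(N+1)$, which covers the event that the query equals $p$.

Two questions remain open. We do not know whether ratios between $\lceil d/2\rceil+1$ and $d+1$ admit a polylogarithmic additive term on the grid; our argument gives only $N^{o(1)}$. We also have no implementation of the local depth algorithm in time polynomial in $\log N$.

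## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

G. Averkov and R. Weismantel. Transversal numbers over subsets of linear spaces. *Advances in Geometry*, 12, 2012.

A. Basu and T. Oertel. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization*, 27, 2017.

A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. In *IPCO*, 2023.

B. J. Birch. On 3N points in a plane. *Proceedings of the Cambridge Philosophical Society*, 55, 1959.

B. Bukh, J. Matoušek, and G. Nivasch. Stabbing simplices by points and flats. *Discrete & Computational Geometry*, 43, 2010.

K. L. Clarkson, D. Eppstein, G. L. Miller, C. Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. *International Journal of Computational Geometry & Applications*, 6, 1996.

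J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry*, 3, 1973.

K. Dutta and K. Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780, 2026.

T. Gärtner and O. Missura. Online optimisation in convexity spaces. Workshop paper, 2014.

S. Hanneke, R. Livni, and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In *COLT*, 2021.

S. Har-Peled and M. Jones. Journey to the center of the point set. arXiv:1712.02949, 2019.

A. J. Hoffman. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences*, 319, 1979.

D. C. Kay and E. W. Womble. Axiomatic convexity theory and relationships between the Carathéodory, Helly, and Radon numbers. *Pacific Journal of Mathematics*, 38, 1971.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

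T. Lykouris, K. Sridharan, and É. Tardos. Small-loss bounds for online learning with partial information. In *COLT*, 2018.

S. Mannor and O. Shamir. From bandits to experts: on the value of side-observations. In *NIPS*, 2011.

G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *COLT*, 2022.

D. Sarkar and A. Chakrabartty. Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074, 2026.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

T. Wolff. An improved bound for Kakeya type maximal functions. *Revista Matemática Iberoamericana*, 11, 1995.
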